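# A Short Proof for Fully Dynamic Submodular Maximization Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Zhang, and Zhang showed that submodular maximization over a matroid of rank $k$ admits fully dynamic algorithms with $\tilde O_\varepsilon(k^3)$ expected amortized queries. Their ratios are $0.3178-\varepsilon$ for monotone functions and $0.1921-\varepsilon$ for non-monotone functions. We give a short proof of both results with a single algorithm. It has one deterministic acceptance rule, applies that rule in a random priority order, and rounds a constant number of greedy bases. The ratios $0.3178$ and $0.1921$ hold with certainty after every update, and each update makes $O(k^2\log^4k)$ queries in expectation. The hidden constant is absolute but very large.

## Introduction

Maximizing a submodular function over a matroid is a basic problem in combinatorial optimization. In its *fully dynamic* version, elements are inserted and deleted, and a good solution must be available after every change. The aim is to spend few oracle queries per update, ideally a number that does not depend on the size $n$ of the ground set.

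For monotone functions, the first dynamic algorithms had ratio $1/4-\varepsilon$ (Dütting et al. 2023; Banihashem et al. 2024). Gao, Zhang, and Zhang (Theorem 1) raised the ratio to $0.3178-O(\varepsilon)$, with
$$O\big(\varepsilon^{-2}k^3\log k\,\log^3(k/\varepsilon)\big)\tag{1}$$
expected amortized queries. Their Theorem 13 gives $0.1921-O(\varepsilon)$ for non-monotone functions at the same cost. Their proof runs the streaming algorithm of Feldman et al. (2022) inside the leveled data structure of Banihashem et al. (2024).

**Our Contributions.** We reprove both theorems, with four simplifications.

1. Each element has one *price*, and the solution is obtained by repeatedly peeling off a greedy basis. This replaces the family of threshold sets and their packing by residue classes.
2. The data structure is a function of the current elements and their random priorities. Its cost follows from one symmetry argument. No uniformity invariant has to be carried through the updates, and there is no search over levels.
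3. Marginal values are exact averages over a probability space of constant size, so there are no estimation errors to control.
4. The non-monotone case uses the same algorithm and changes one line of the analysis.

Beyond elementary matroid theory, we use only the convexity of the Lovász extension and swap rounding.

We reach $0.3178$ and $0.1921$ with $O(k^2\log^4k)$ queries, which implies both stated theorems for every $\varepsilon\in(0,1]$. We also come within any fixed $\varepsilon$ of the unrounded monotone ratio $0.317844\ldots$, but our constant then grows as $2^{\mathrm{poly}(1/\varepsilon)}$. We do not claim the $\varepsilon^{-2}$ dependence of (1) for the unrounded ratios. Remark 10 trades the exponential constant for a factor polynomial in $1/\varepsilon$ times $k\log n$.

| functions | ratio | expected queries per update | reference |
|---|---|---|---|
| monotone | $0.25-\varepsilon$ | $O(k\log k\log^3(k/\varepsilon))$ | Banihashem et al. (2024) |
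| | $0.25-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$ | Banihashem et al. (2026) |
| | $0.3178-\varepsilon$ | bound (1) | Gao, Zhang, and Zhang |
| | $0.3178$ | $O(k^2\log^4k)$ | **this paper** |
| non-monotone | $0.1921-\varepsilon$ | bound (1) | Gao, Zhang, and Zhang |
| | $0.1921$ | $O(k^2\log^4k)$ | **this paper** |

Table 1: Fully dynamic algorithms for a matroid constraint. Our bounds need no amortization.

**Related Work.** Both ratios, and the idea of accepting elements fractionally, come from Feldman et al. (2022). Chan et al. (2018) had obtained the monotone ratio for partition matroids. Hajiaghayi, Mittal, and Monemizadeh (2026) show that it is optimal for one-pass semi-streaming algorithms, and they improve the non-monotone ratio in that model.

Our tools also have earlier sources. The matroid prices are those of Garg, Jordan, and Svensson (2021), which extend the matching technique of Paz and Schwartzman (2019). Levin and Wajc (2021) and Hajiaghayi et al. (2026) use prices for submodular matching. Grouping elements into a constant number of classes, so that an expectation can be computed exactly, is an idea of Buchbinder and Feldman (2024a, 2024b). Levels with a random pivot are due to Banihashem et al. (2024). Maintaining a greedy run under fixed random priorities is familiar from dynamic maximal independent sets (Censor-Hillel, Haramaty, and Karnin 2016). Parallel guesses of the scale appear in Lattanzi et al. (2020) and Monemizadeh (2020).

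## Preliminaries

**Submodular Functions.** Write $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$ and $f(u\mid S)=f(S+u)-f(S)$. In particular, $f(u\mid S)=0$ for $u\in S$. Throughout, $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular*: $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. For numbers $a_u$, we write $a(S)=\sum_{u\in S}a_u$.

**Matroids.** The matroid has rank at most $k$, where $k\ge2$. Loops are discarded on arrival. Suppose the elements of a set $X$ carry numerical labels. The *greedy basis* $B$ of $X$ is found by scanning $X$ in decreasing label order and keeping each element that preserves independence. For every $t$, the elements of $B$ with label above $t$ form a basis of the elements of $X$ with label above $t$.

**Lovász and Multilinear Extensions.** The first fact is Jensen's inequality for the Lovász extension.

**Fact A** (Lovász 1983). *If $h$ is submodular and $Z$ is a random set with $z_u=\Pr[u\in Z]$, then*
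$$\mathbb E\,h(Z)\ge\int_0^1h(\{u:z_u>t\})\,dt.$$

The *multilinear extension* $F(y)$ is the expected value of $f$ on a set containing each $u$ independently with probability $y_u$. Our algorithm never evaluates it.

**Fact B** (swap rounding; Chekuri, Vondrák, and Zenklusen 2010). *Given independent sets $B_1,\dots,B_m$, one can sample an independent $S\subseteq\bigcup_iB_i$ with $\mathbb E f(S)\ge F(\frac1m\sum_i\mathbf 1_{B_i})$, using $O(mk^2)$ independence queries.*

We recall the argument, which does not need monotonicity. Add $k$ free dummy elements, truncate to rank $k$, and pad each $B_i$ to a base with coefficient $1/m$. Given distinct bases $B,B'$ with coefficients $p,p'$, take $u\in B\setminus B'$ and find $v\in B'\setminus B$ such that $B-u+v$ and $B'-v+u$ are bases. This costs $O(k)$ queries. Perform the exchange in $B'$ with probability $p/(p+p')$, and in $B$ otherwise. The fractional point moves with mean zero along $\mathbf 1_u-\mathbf 1_v$, a direction in which $F$ is convex. After at most $k$ steps the two bases coincide and are merged.

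**Dynamic Model.** The ground set starts empty. The updates are fixed in advance, independently of the algorithm's random choices. We count both value queries and independence queries. We write $O$ for an optimal independent set of current elements, and $\mathrm{OPT}=f(O)$.

## Dynamic Algorithm for Monotone Submodular Maximization

The parameters are a real $\alpha\in[1,2]$ and an integer $m\ge10$. We first describe one *instance* of the algorithm. It has a scale $\tau>0$, sets $\lambda=\tau/(mk)$, and handles the current elements $u$ with $\lambda<f(u\mid\emptyset)\le\tau$.

**Weights and Prices.** There are $m^3$ *colors*. A map $V:[m^3]\to[m]$ is *balanced* if it takes each value exactly $m^2$ times. Let $\Omega$ be the set of balanced maps, and let $V$ be uniform in $\Omega$. The algorithm computes expectations over $V$ by enumerating $\Omega$.

A *state* is a set $K$ of accepted elements. Each $u\in K$ has a color $j_u$, an integer $d_u\in[m]$ and a label $\ell_u$. Define
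$$R=R(V)=\{u\in K:V(j_u)\le d_u\},\qquad K_t=\{u\in K:\ell_u>t\}.$$
Thus $u\in K$ belongs to $R$ with probability $x_u:=d_u/m$. The *weight* and *price* of an arbitrary element $u$ are
$$w(u)=\mathbb E f(u\mid R),\qquad\theta(u)=\min\{t\ge\lambda:u\notin\mathrm{span}(K_t)\}.$$
We call $u$ *eligible* if $w(u)>\theta(u)$. Only eligible elements are accepted.

> **Algorithm 1: ACCEPT($u$)**
>
> 1. Record $w_u\leftarrow w(u)$ and $\theta_u\leftarrow\theta(u)$.
> 2. Set $d_u\leftarrow\lceil m(1-\theta_u/w_u)/(1+\alpha)\rceil$.
> 3. Let $j_u$ be the first color $j$ maximizing $\mathbb E[\mathbf 1\{V(j)\le d_u\}\,f(u\mid R)]$. Let $\gamma_u$ be the maximum.
> 4. Set $\ell_u\leftarrow\theta_u+\alpha\gamma_u$ and add $u$ to $K$.

Accepting $u$ raises $\mathbb Ef(R)$ by exactly $\gamma_u$. Hence
$$\Phi:=\mathbb Ef(R)=f(\emptyset)+\gamma(K).$$

**Dynamic Data Structure.** On insertion, each element receives an independent uniform *priority* in $[0,1]$. We maintain the run that starts with $K=\emptyset$ and repeatedly accepts the eligible element of least priority.

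Level $i$ stores the state after $i-1$ acceptances and the set $C_i$ of elements of the instance that are eligible in that state. The last level has $C_i=\emptyset$. Every other level also stores its *pivot* $u_i$, the element of least priority in $C_i$.

> **Algorithm 2: REBUILD($i$)**
>
> Discard all levels after $i$ and return to the state of level $i$. While $C_i\ne\emptyset$:
>
> 1. Let $u_i$ have least priority in $C_i$, and call ACCEPT($u_i$).
> 2. Let $C_{i+1}$ consist of the elements of $C_i-u_i$ that are still eligible.
> 3. Store the new state at level $i+1$, and increase $i$ by one.

**Insertion.** To insert $u$, visit levels $i=1,2,\dots$ in order. If $u$ is not eligible at level $i$, stop. Otherwise add it to $C_i$. If it has least priority there, call REBUILD($i$) and stop.

**Deletion.** To delete $u$, remove it from every $C_i$. If it was the pivot $u_i$, call REBUILD($i$).

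**Choosing the Scale and the Output.** We run one instance for each $\tau\in\{2^i:i\in\mathbb Z\}$, storing only the nonempty ones. An update affects $O(\log(mk))$ instances.

After the update, let $\mu$ be the largest value of $f(u\mid\emptyset)$ among current elements. If there are no elements or $\mu\le0$, return $\emptyset$, which is optimal. Otherwise take the instance with $\tau/2<\mu\le\tau$. We call the state at its last level the *final state*, and apply Algorithm 3 to it. Put
$$\beta=1-(1+\alpha/m)^{-m}.$$

> **Algorithm 3: OUTPUT**
>
> 1. Give $d_u$ tokens to each $u\in K$.
> 2. For $i=1,\dots,m$, let $B_i$ be the greedy basis of the elements that still have a token, and take one token from each element of $B_i$.
> 3. Apply Fact B to $B_1,\dots,B_m$ repeatedly, until the sampled set $S$ satisfies $f(S)\ge(1-2/m)\beta\Phi$. Return $S$.

**Theorem 1.** *Let $f$ be non-negative, monotone and submodular. After every update, the algorithm returns an independent set $S$ of current elements with*
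$$f(S)\ge\Big(\frac{1-e^{-\alpha}}{1+\alpha}-\frac3m\Big)\mathrm{OPT}.$$
*Each update makes at most $2^{O(m^3\log m)}k^2\log^4k$ queries in expectation. In particular, $\alpha=1.15$ and $m=10^5$ give a $0.3178$-approximation with $O(k^2\log^4k)$ expected queries per update.*

## Analysis

We first record what an acceptance does and what the updates maintain. We then bound the approximation ratio and the number of queries. None of the lemmas assumes that $f$ is monotone.

**Effect of an Acceptance.**

**Lemma 2.** *Accepting $u$ makes $u$ ineligible, and every ineligible element stays ineligible. Moreover,*
$$(1+1/m)\,\theta_u<\ell_u\le(m+\alpha)\,\gamma_u/d_u.\tag{2}$$

*Proof.* For every balanced $V$, exactly an $x_u$ fraction of the colors satisfy $V(j)\le d_u$. The quantity maximized in step 3 of ACCEPT therefore has average $x_uw_u$ over the colors. So $\gamma_u\ge x_uw_u$.

No price decreases. By submodularity, no other element's weight increases. The weight of $u$ becomes $w_u-\gamma_u$, and its price becomes at least $\ell_u$. Step 2 gives
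$$(1+\alpha)\gamma_u\ge(1+\alpha)x_uw_u\ge w_u-\theta_u.$$
This says $w_u-\gamma_u\le\ell_u$, so $u$ becomes ineligible.

The first inequality in (2) follows from $\alpha\gamma_u\ge w_u/m>\theta_u/m$. For the second, step 2 gives $\alpha(d_u-1)\le m(1-\theta_u/w_u)$. Since $d_u\le m\gamma_u/w_u$,
$$d_u\ell_u=d_u\theta_u+\alpha d_u\gamma_u\le\Big(\frac{m\theta_u}{w_u}+\alpha d_u\Big)\gamma_u\le(m+\alpha)\gamma_u.\qquad\square$$

Each accepted element has an interval $[\theta_u,\ell_u)\subseteq[\lambda,\infty)$ of length $\alpha\gamma_u$. Let $A_t$ be the set of accepted elements whose interval contains $t$. Then
$$\int_\lambda^\infty|A_t\cap X|\,dt=\alpha\gamma(X)\qquad\text{for every }X\subseteq K.\tag{3}$$

**Lemma 3.** *For every $t\ge\lambda$, the set $A_t$ is a basis of $K_t$. Also,*
$$|K|\le L:=k\big\lceil1+\log_{1+1/m}(2mk)\big\rceil=O(mk\log(mk)).$$

*Proof.* List $K_t$ in order of acceptance. By the definition of the price, a member $u$ lies outside the span of its predecessors exactly when $\theta_u\le t$, that is, when $u\in A_t$. So $A_t$ is a basis.

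Every accepted $u$ has $\lambda\le\theta_u<w_u\le\tau$. By (2), its interval contains a point $\lambda(1+1/m)^i<2\tau$ with $i$ a non-negative integer. There are at most $L/k$ such points, and each lies in at most $k$ intervals. $\square$

**Maintaining Invariants.**

**Lemma 4.** *After each update, the stored levels are those of the run from scratch on the instance's current elements and priorities.*

*Proof.* By Lemma 2, the eligible sets only shrink along a run. Hence REBUILD correctly continues the run from any correct state and set $C_i$.

Compare the runs with and without the updated element $u$. Until $u$ becomes a pivot, they have the same states and pivots, and their sets $C_i$ differ at most in $u$. Both update procedures make this change to the sets $C_i$. If $u$ is a pivot of the run containing it, they rebuild from its level. $\square$

**Approximation Guarantee.** Consider the final state. We compare $\mathrm{OPT}$ with $\Phi$, and then $\Phi$ with the output.

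**Lemma 5.** $\mathbb Ef(O\cup R)\le(1+\alpha)\Phi+2\,\mathrm{OPT}/m$.

*Proof.* Every current element $u$ has $w(u)\le\theta(u)$. For elements of the instance, this holds because the run has ended. The others satisfy $w(u)\le f(u\mid\emptyset)\le\lambda$. By submodularity,
$$\mathbb Ef(O\cup R)\le\Phi+\sum_{o\in O}w(o)\le\Phi+\sum_{o\in O}\theta(o).$$
For $t\ge\lambda$, the elements of $O$ with price above $t$ form an independent subset of $\mathrm{span}(K_t)$. By Lemma 3 there are at most $|A_t|$ of them. So (3) gives
$$\sum_{o\in O}\theta(o)\le k\lambda+\int_\lambda^\infty|A_t|\,dt=\frac\tau m+\alpha\gamma(K).$$
Finally, $\tau<2\mu\le2\,\mathrm{OPT}$ and $\gamma(K)\le\Phi$. $\square$

Let $y=\frac1m\sum_i\mathbf 1_{B_i}$. Since $u$ has only $d_u$ tokens, $y_u\le x_u$.

**Lemma 6.** $\sum_{u\in K}(y_u/x_u)\,\gamma_u\ge\beta\,\gamma(K)$.

*Proof.* Give each token of $u$ the value $\gamma_u/d_u$. The total value is $\gamma(K)$, and the left side is the value taken in the $m$ rounds.

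Consider a round in which $X$ is the set of elements that still have tokens and $B$ is its greedy basis. The remaining value is at most $\gamma(X)$. For $t\ge\lambda$, the set $A_t\cap X$ is an independent subset of $K_t\cap X$, and $B\cap K_t$ is a basis of $K_t\cap X$. By (3) and (2),
$$\alpha\gamma(X)\le\int_0^\infty|B\cap K_t|\,dt=\ell(B)\le(m+\alpha)\sum_{u\in B}\frac{\gamma_u}{d_u}.$$
So each round takes at least an $\alpha/(m+\alpha)$ fraction of the remaining value. At most $(1+\alpha/m)^{-m}\gamma(K)$ is left after $m$ rounds. $\square$

The next lemma passes from balanced colors to independent sampling.

**Lemma 7.** $F(y)\ge(1-1/m)\,\beta\,\Phi$.

*Proof.* Fix $T\subseteq K$, and let $x^T$ equal $x$ on $T$ and zero elsewhere. Add the elements of $R(V)\cap T$ in order of acceptance. By submodularity, each contributes at least what it contributed to $R(V)$. Thus
$$\mathbb Ef(R(V)\cap T)\ge f(\emptyset)+\gamma(T).\tag{4}$$
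Let $U$ be uniform among *all* maps $[m^3]\to[m]$, and define $R(U)$ by the same formula as $R(V)$. We claim that
$$F(x^T)\ \ge\ \mathbb Ef(R(U)\cap T)\ \ge\ (1-1/m)\,\mathbb Ef(R(V)\cap T).\tag{5}$$

For the first inequality, note that different colors contribute independently to $R(U)\cap T$. The contribution of color $j$ is distributed as $\{u\in T:j_u=j,\ x_u>t\}$ for a uniform $t\in[0,1]$. Condition on the contribution $Y$ of the other colors. By Fact A for $f(Y\cup\cdot)$, sampling the elements of color $j$ independently instead cannot lower the expectation. Do this for each color in turn.

For the second inequality, couple the two maps by choosing $V$ uniformly among the balanced maps that differ from $U$ in the fewest positions. The law of $(U,V)$ is invariant under permutations of the colors. Hence $V$ is uniform in $\Omega$, and $\Pr[U(j)\ne V(j)\mid V]$ depends only on the value $a=V(j)$. Call this probability $\eta_a$.

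The count $N_a=|U^{-1}(a)|$ is binomial, with mean $m^2$ and variance at most $m^2$. Exactly $(m^2-N_a)^+$ colors have $V(j)=a\ne U(j)$. Therefore
$$m^2\eta_a=\mathbb E(m^2-N_a)^+=\tfrac12\,\mathbb E|N_a-m^2|\le m/2.$$
So, given $V$, each element lies in $R(U)\triangle R(V)$ with probability at most $1/(2m)$. Apply Fact A to $Z=R(U)\cap T$, conditioned on $V$. For $1/(2m)\le t<1-1/(2m)$ the level set is $R(V)\cap T$, and the rest of the integral is non-negative. This proves (5).

Now let $T$ contain each $u\in K$ independently with probability $y_u/x_u$. Then $F(y)=\mathbb E_TF(x^T)$. By (4), (5) and Lemma 6,
$$F(y)\ge(1-1/m)\big(f(\emptyset)+\beta\gamma(K)\big)\ge(1-1/m)\beta\Phi.\qquad\square$$

**Lemma 8.** *Suppose that $\mathbb Ef(O\cup R)\ge(\kappa-1/m)\mathrm{OPT}$ for some $\kappa\in[1/2,1]$. Then OUTPUT stops after $O(m)$ roundings in expectation, and*
$$f(S)\ge\Big(\kappa\,\frac{1-e^{-\alpha}}{1+\alpha}-\frac3m\Big)\mathrm{OPT}.$$

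*Proof.* Lemma 5 gives
$$\Phi\ge\frac{\kappa-3/m}{1+\alpha}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{15}.$$
Since $m\ln(1+\alpha/m)\ge\alpha-2/m$, we have $\beta\ge1-e^{-\alpha}-1/m\ge1/2$. The stopping rule now yields
$$f(S)\ge\frac{(1-2/m)(1-e^{-\alpha}-1/m)(\kappa-3/m)}{1+\alpha}\,\mathrm{OPT}\ge\frac{\kappa(1-e^{-\alpha})-6/m}{1+\alpha}\,\mathrm{OPT}.$$
This implies the stated bound because $1+\alpha\ge2$.

By Fact B and Lemma 7, the expected value of one rounding exceeds the stopping threshold by at least $\beta\Phi/m$. Its value never exceeds $\mathrm{OPT}$. It therefore succeeds with probability at least $\beta\Phi/(m\,\mathrm{OPT})\ge1/(30m)$. $\square$

**Query Complexity.**

**Lemma 9.** *Updating one instance takes $O(L^2(|\Omega|+\log k))$ queries in expectation.*

*Proof.* Store with each state the greedy basis $B$ of $K$, sorted by decreasing label. For $u\notin K$, the price is $\lambda$ if $B+u$ is independent. Otherwise it is the last label in the shortest prefix of $B$ that spans $u$, which binary search finds. So an eligibility test costs $O(|\Omega|+\log k)$ queries. An acceptance costs $O(|\Omega|+L)$, including the new basis.

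An update makes at most $L$ acceptances, and at most $L+1$ tests outside REBUILD. It remains to show that REBUILD makes at most $L^2$ tests in expectation.

Let $u$ be the updated element. Consider the run that contains $u$, which is the run after an insertion or before a deletion. By Lemma 4, REBUILD($i$) is called only if $u=u_i$ in this run. It then makes at most $L|C_i|$ tests.

Condition on the pivots $u_1,\dots,u_{i-1}$. They determine $C_1,\dots,C_i$, because ACCEPT is deterministic. The conditioning says exactly that $u_h$ has least priority in $C_h$ for each $h<i$. Since $C_i\subseteq C_h-u_h$ for all such $h$, this event is unchanged by permuting the priorities within $C_i$. So, if $C_i\neq\emptyset$, the pivot $u_i$ is uniform in $C_i$. It follows that
$$\mathbb E\big[L|C_i|\cdot\mathbf 1\{u_i=u\}\big]\le L,$$
where the term is zero if there is no $i$-th pivot. Sum over $i\le L$. $\square$

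*Proof of Theorem 1.* Monotonicity gives $f(O\cup R)\ge\mathrm{OPT}$, so Lemma 8 applies with $\kappa=1$.

An update affects $O(\log(mk))$ instances, each at the cost in Lemma 9. OUTPUT makes at most $mL$ queries to find its bases and $O(m^2k^2)$ expected queries to round. Since $L=O(mk\log(mk))$ and $|\Omega|\le m^{m^3}$, the total is at most $2^{O(m^3\log m)}k^2\log^4k$.

Finally, $(1-e^{-1.15})/2.15>0.31784$, and $3/m=0.00003$ for $m=10^5$. $\square$

**Remark 10.** In Theorem 1, the dependence on $m$ becomes polynomial if a factor $k\log n$ is allowed. Replace $\Omega$ by $O(m^5k\log(mn))$ independent uniform samples from it, drawn once. Lemmas 2–6, Lemma 9 and (4) hold for any nonempty multiset of balanced maps.

Lemma 7 needs only sets $T$ that are unions of $m$ independent sets. Counting the choices of $j_u$ and $d_u$, there are at most $(m^4n+1)^{mk}$ of these, and each satisfies $0\le f(R(V)\cap T)\le m\,\mathrm{OPT}$. Fix an update. By Hoeffding's inequality, with probability at least $1-1/m$ all their sample averages are within $\mathrm{OPT}/m$ of the true averages. A single rounding therefore has expected ratio $(1-e^{-\alpha})/(1+\alpha)-O(1/m)$. The expected cost is $O(m^7k^3\log^3(mk)\log(mn))$ queries per update.

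## Dynamic Algorithm for Non-monotone Submodular Functions

The algorithm is unchanged. Its acceptance rule already keeps every element out of $R$ with constant probability.

**Theorem 11.** *Let $f$ be non-negative and submodular. After every update, the algorithm returns an independent set $S$ of current elements with*
$$f(S)\ge\Big(\frac{\alpha(1-e^{-\alpha})}{(1+\alpha)^2}-\frac3m\Big)\mathrm{OPT},$$
*within the query bound of Theorem 1. In particular, $\alpha=2$ and $m=10^5$ give a $0.1921$-approximation with $O(k^2\log^4k)$ expected queries per update.*

*Proof.* Step 2 of ACCEPT ensures that $x_u\le q:=1/(1+\alpha)+1/m$. Apply Fact A to $Z=O\cup R$. The level set is $O$ for $q\le t<1$, so $\mathbb Ef(O\cup R)\ge(1-q)\mathrm{OPT}$. Lemma 8 thus applies with $\kappa=\alpha/(1+\alpha)$, and the query count is as before. Finally, $2(1-e^{-2})/9>0.19214$. $\square$

## Conclusion

Both dynamic guarantees follow from one price rule. The intervals $[\theta_u,\ell_u)$ bound the optimum, the number of levels and the progress of the peeling, while random priorities bound the cost of rebuilding. The drawback is the size of $\Omega$. It would be interesting to have an equally short proof whose query bound is both independent of $n$ and polynomial in the inverse distance to the limiting ratio.

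## References

Banihashem, K.; Biabani, L.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2024. Dynamic Algorithms for Matroid Submodular Maximization. In *SODA*, 3485–3533.

Banihashem, K.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2026. From Linear to Polylogarithmic: Dynamic Submodular Maximization over Matroids. arXiv:2610.35131.

Buchbinder, N.; and Feldman, M. 2024a. Deterministic Algorithm and Faster Algorithm for Submodular Maximization subject to a Matroid Constraint. arXiv:2408.03583.

Buchbinder, N.; and Feldman, M. 2024b. Extending the Extension: Deterministic Algorithm for Non-monotone Submodular Maximization. arXiv:2409.14325.

Censor-Hillel, K.; Haramaty, E.; and Karnin, Z. 2016. Optimal Dynamic Distributed MIS. In *PODC*.

Chan, T.-H. H.; Huang, Z.; Jiang, S. H.-C.; Kang, N.; and Tang, Z. G. 2018. Online Submodular Maximization with Free Disposal. *ACM Trans. Algorithms*, 14(4).

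Chekuri, C.; Vondrák, J.; and Zenklusen, R. 2010. Dependent Randomized Rounding via Exchange Properties of Combinatorial Structures. In *FOCS*, 575–584.

Dütting, P.; Fusco, F.; Lattanzi, S.; Norouzi-Fard, A.; and Zadimoghaddam, M. 2023. Fully Dynamic Submodular Maximization over Matroids. In *ICML*, 8821–8835.

Feldman, M.; Liu, P.; Norouzi-Fard, A.; Svensson, O.; and Zenklusen, R. 2022. Streaming Submodular Maximization Under Matroid Constraints. In *ICALP*, 59:1–59:20.

Gao, Y.; Zhang, J.; and Zhang, Z. Improved Fully Dynamic Submodular Maximization Under Matroid Constraints.

Garg, P.; Jordan, L.; and Svensson, O. 2021. Semi-Streaming Algorithms for Submodular Matroid Intersection. In *IPCO*.

Hajiaghayi, M.; Mittal, D.; and Monemizadeh, M. 2026. Optimal Streaming Submodular Maximization over Matroids and Knapsacks. arXiv:2612.11684.

Hajiaghayi, M.; Mittal, D.; Monemizadeh, M.; and Yang, X. 2026. The Complexity of Submodular Matching in Streams and Dynamic Graphs. arXiv:2612.27898.

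Lattanzi, S.; Mitrović, S.; Norouzi-Fard, A.; Tarnawski, J.; and Zadimoghaddam, M. 2020. Fully Dynamic Algorithm for Constrained Submodular Optimization. In *NeurIPS*.

Levin, R.; and Wajc, D. 2021. Streaming Submodular Matching Meets the Primal-Dual Method. In *SODA*.

Lovász, L. 1983. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Monemizadeh, M. 2020. Dynamic Submodular Maximization. In *NeurIPS*.

Paz, A.; and Schwartzman, G. 2019. A $(2+\varepsilon)$-Approximation for Maximum Weight Matching in the Semi-streaming Model. *ACM Trans. Algorithms*, 15(2).
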